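# A Rule of Signs for the Number of Solutions to the Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem $w=Mz+q$, $w\ge0$, $z\ge0$, $w^Tz=0$ has a unique solution for every $q$ exactly when all principal minors of $M$ are positive. We extend the uniqueness assertion to a bound that holds for every real square matrix.

Let $\varphi$ be the largest size of a family of nonpositive principal minors in which any two have a nonnegative principal minor between them, in the lattice of index sets. For every $q$ the solution set has at most $\max(1,3\varphi)$ connected components, whatever the order $n$ of $M$. If no principal minor vanishes, this bounds the number of solutions.

If at most $\nu$ principal minors are nonpositive, the bound improves to $(2+o(1))\nu+1$ when $n\to\infty$ and $\log\nu=o(n)$. It improves to $2\nu+1$ when $n\ge4\nu$, and this value is attained whenever $\nu$ is a power of two. No bound of the form $2\nu+\text{constant}$ holds for all matrices.

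## 1. INTRODUCTION

**1.1.** Given a real $n\times n$ matrix $M$ and $q\in R^n$, the complementarity problem asks for $w,z\in R^n$ with

$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1}$$

**1.2.** Murty [11, Theorem 4.2] proved that (1) has exactly one solution for every $q$ if and only if $M$ is a *P-matrix*, that is, all its principal minors are positive. An equivalent geometric theorem is due to Samelson, Thrall, and Wesler [12]. We ask how many solutions there can be when some of the minors have the wrong sign.

**1.3.** The closest earlier results treat particular sign patterns. Kojima and Saigal [7] showed that there are at most three solutions when all nonempty principal minors are negative. Mohan, Parthasarathy, and Sridhar [9] and Sridhar [13] studied matrices of exact order, whose minors have one sign up to a prescribed order. In another direction, Cottle and Stone [2] and recently Miri and Effati [8] deduced nonnegativity of all principal minors from weakened uniqueness properties, assuming that the set of solvable $q$ is convex.

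For general sign patterns, degree theory [1, 6] gives the difference between the numbers of solutions with positive and with negative minors. The degree can be exponentially large in $n$; see Howe [5] and Morris [10]. We know of no earlier bound for it that is linear in the number of minors of one sign and independent of $n$. Such a bound is the main step below.

**1.4.** Write $N(q)$ for the number of connected components of the solution set, and $\nu$ for the number of nonpositive principal minors. The number $\varphi\le\nu$, defined in 2.1, is the analogue of the number of negative runs in a sequence of signs. It is zero exactly for $P$-matrices. We prove the following for all $q$.

(a) For every $M$, $N(q)\le\max(1,3\varphi)$ (Theorem 3.2).

(b) If no principal minor vanishes, and the index sets of the negative ones are closed under taking supersets, then $N(q)\le2\varphi+1$. This is sharp for every $\varphi$ (Theorem 4.2).

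(c) If $n\ge4\nu$, then $N(q)\le2\nu+1$. This is sharp when $\nu$ is a power of two (Theorem 5.3 and Example 5.8).

(d) If $\nu\ge1$, then $N(q)\le2\nu+1+17\nu\sqrt{\log_2((n+1)\nu)/n}$ (Theorem 5.4).

Thus the linear growth in (a) is optimal, and by (d) the best coefficient of $\nu$ is 2 when $\nu$ is subexponential in $n$. We do not determine the best coefficient without such a restriction; see Example 5.9. The proofs use Murty's theorem, principal pivoting, and the invariance of the degree.

## 2. NOTATION AND PRELIMINARIES

**2.1.** "Set" will mean a subset of $\{1,\dots,n\}$, and $\triangle$ denotes symmetric difference. Fix $\varepsilon\in\{1,-1\}$ and put

$$\delta(S)=\varepsilon\det M_{SS},\qquad \delta(\emptyset)=\varepsilon .$$

The introduction describes the case $\varepsilon=1$. Our bounds hold for both choices, and the inductions need both.

A set is *positive* or *negative* according to the sign of $\delta$. A set $U$ lies *between* $S$ and $T$ if $S\cap T\subseteq U\subseteq S\cup T$. The cases $U=S$ and $U=T$ are included.

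A family of sets is *separated* if $\delta\le0$ on its members, and between any two distinct members lies a set with $\delta\ge0$. Let $\varphi$ be the largest size of a separated family. Let $\nu$ be the number of sets with $\delta\le0$.

**2.2.** A solution $(w;z)$ *belongs to* $S$ if $w_j=0$ for $j\in S$ and $z_j=0$ for $j\notin S$. Its *support* is $\{j:z_j>0\}$. The solutions belonging to a fixed set form a convex polyhedron, so $N(q)$ is finite.

$M$ is *nondegenerate* if no principal minor vanishes. Each of these polyhedra then has at most one point, and $N(q)$ is the number of solutions.

**2.3.** Let $S_0\subseteq S_1$, and suppose that the sets between them are all positive or all negative. Put $U=S_1\setminus S_0$ and consider the relaxed problem

$$\begin{gathered}w=Mz+q,\qquad w_j=0\ \ (j\in S_0),\qquad z_j=0\ \ (j\notin S_1),\\ w_j\ge0,\quad z_j\ge0,\quad w_jz_j=0\qquad(j\in U).\end{gathered}\tag{2}$$

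Eliminating $z_{S_0}$ leaves a complementarity problem in the variables indexed by $U$, and these variables determine all the others. Its matrix is a Schur complement with principal minors $\delta(S_0\cup B)/\delta(S_0)>0$, $B\subseteq U$. By the theorem quoted in 1.2, (2) has exactly one solution.

This solution is continuous in $(M,q)$. Indeed, for nearby data it is one of finitely many basic solutions, each continuous in the data, and any limit of solutions solves the limiting problem.

**2.4. LEMMA.** *If two distinct solutions of* (1) *belong to $S$ and $T$ respectively, then some set between $S$ and $T$ has $\delta\ge0$.*

*Proof.* Otherwise 2.3 applies with $S_0=S\cap T$ and $S_1=S\cup T$, and both solutions satisfy (2). ∎

**2.5.** Let $M$ be nondegenerate. Call $q$ *regular* if every solution has $w+z>0$. The remaining $q$ lie in finitely many hyperplanes. We use the following standard fact [1, Section 6.1], which is a signed form of Murty's parity theorem [11, Theorem 6.2]. The sum

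$$d=\sum\operatorname{sign}\delta(S), \tag{3}$$

taken over the supports $S$ of the solutions, is the same for all regular $q$. We call $d$ the *degree* of $(M,\varepsilon)$. For $n=0$ there is one solution, and $d=\varepsilon$.

By Lemma 2.4, the negative supports in (3) form a separated family. Hence at most $\varphi$ terms are negative, and at most $d+\varphi$ are positive.

**2.6.** If $\delta(T)\ne0$, the principal pivot on $T$ exchanges $w_j$ and $z_j$ for $j\in T$ and gives an equivalent problem with matrix $M^{(T)}$. By Tucker's formula [14],

$$\det\,(M^{(T)})_{BB}=\delta(T\triangle B)/\delta(T). \tag{4}$$

We always accompany this pivot by replacing $\varepsilon$ with $\operatorname{sign}\delta(T)$. It then renames each set $S$ as $S\triangle T$ and preserves signs and betweenness. In particular it preserves $\varphi$, $\nu$, and $d$.

**2.7.** Call $M$ *generic* if every $n$ columns of $(I,-M)$ are linearly independent, or equivalently if all square submatrices of $M$ are nonsingular. Generic matrices are dense. Their principal submatrices and principal pivot transforms are generic.

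For generic $M$ and an index $i$, the *half* $(i,0)$ consists of the sets not containing $i$, and the half $(i,1)$ of the sets containing $i$. The signs on $(i,0)$ are those of the problem of order $n-1$ obtained by deleting row and column $i$. The signs on $(i,1)$ arise in the same way after a pivot on $\{i\}$. Let $d_{i,0}$ and $d_{i,1}$ be the degrees of these two smaller problems.

For a negative set $T$, let $J(T)$ consist of the indices $i$ for which column $i$ of $M^{(T)}$ has a negative diagonal entry and all its other entries positive. By (4),

$$i\in J(T)\ \Longrightarrow\ T\triangle\{i\}\text{ is positive}. \tag{5}$$

## 3. A BOUND INDEPENDENT OF THE ORDER

**3.1.** We first reduce the counting of solutions to a bound for the degree of a generic matrix. We then compare this degree with the degrees of two opposite halves.

**3.2. THEOREM.** *For every real square matrix $M$ and every $q$,*

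$$N(q)\le\max(1,3\varphi).$$

*Proof.*

**3.3. Reduction to the degree.** Fix $M$ and $q$. Let $M'$ be generic and so close to $M$ that the nonzero principal minors of $M$ keep their signs. Primes will refer to $(M',\varepsilon)$. A separated family for $M'$ is separated for $M$, so $\varphi'\le\varphi$. Likewise $\nu'\le\nu$. We claim that, if $M'$ is close enough to $M$,

$$N(q)\le2\varphi+d'. \tag{6}$$

Call a component of the solution set *exceptional* if it contains a solution belonging to a set with $\delta\le0$. Choose one such set for each exceptional component. The chosen sets are distinct by the convexity noted in 2.2, and they form a separated family by Lemma 2.4. So at most $\varphi$ components are exceptional.

Choose a solution $(w;z)$ in each of the $p$ other components. Let $S_0$ be its support and $S_1=\{j:w_j=0\}$. It belongs to every set between $S_0$ and $S_1$, so all these sets are positive.

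By 2.3, for $(M',q')$ near $(M,q)$, problem (2) has a solution near $(w;z)$. The variables $z_j$ for $j\in S_0$ and $w_j$ for $j\notin S_1$ remain positive. This is therefore a solution of (1) for $(M',q')$, and its support is positive.

The $p$ solutions so obtained are distinct if the perturbation is small. Taking $q'$ regular for $M'$, we get $p\le d'+\varphi'$ from 2.5. This proves (6).

**3.4. LEMMA.** *Let $M$ be generic. Each half $(i,e)$ contains a separated family $X_{i,e}$ such that $i\in J(T)$ for every $T\in X_{i,e}$ and*

$$d\le d_{i,e}+|X_{i,e}|. \tag{7}$$

*Proof of the lemma.* After relabeling and pivoting, we may take $(i,e)=(n,0)$. Write

$$M=\begin{bmatrix}M_0&c\\ r^T&m_{nn}\end{bmatrix}.$$

The vector $c$ is regular for $M_0$. Otherwise it would be a combination of at most $n-2$ columns of $(I,-M_0)$. The corresponding columns of $(I,-M)$, together with $I_{\cdot n}$ and $-M_{\cdot n}$, would then be dependent.

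Let $\mathcal S$ be the family of supports of the solutions for $(M_0,c)$. For $S\in\mathcal S$, let $\xi^S$ be the $z$-part of that solution. Its nonzero part is $-M_{SS}^{-1}c_S$. By Schur's determinant formula,

$$\omega_S:=m_{nn}+r^T\xi^S=\delta(S\cup\{n\})/\delta(S).$$

Now solve (1) for $q=-I_{\cdot n}$. If $z_n=0$, the first $n-1$ rows form a homogeneous problem with a nondegenerate matrix. Then $z=0$ and $w_n=-1$, which is impossible. Hence $z_n>0$ and $w_n=0$.

The first $n-1$ rows now say that $z=z_n(\xi^S,1)$ for some $S\in\mathcal S$, and the last row says that $z_n\omega_S=1$. The solutions thus correspond exactly to the $S\in\mathcal S$ with $\omega_S>0$. Each has $w+z>0$, and its support $S\cup\{n\}$ has the same sign as $S$. By (3),

$$d=\sum_{S\in\mathcal S,\ \omega_S>0}\operatorname{sign}\delta(S),\qquad d_{n,0}=\sum_{S\in\mathcal S}\operatorname{sign}\delta(S).$$

Subtracting gives (7) with

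$$X_{n,0}=\{T\in\mathcal S:\ \delta(T)<0,\ \omega_T<0\}.$$

This family is separated by Lemma 2.4, applied to $(M_0,c)$.

Finally let $T\in X_{n,0}$, $z=(\xi^T,1)$, and $w=Mz$. After the pivot on $T$, the variables on the right of the equations take the value $I_{\cdot n}$. Those on the left therefore form column $n$ of $M^{(T)}$. The last of them is $w_n=\omega_T<0$, and the others are positive because $c$ is regular. So $n\in J(T)$, and the lemma is proved.

**3.5. The bound for the degree.** We prove by induction on $n$ that, for generic $M$ and either $\varepsilon$,

$$d\le\max(1,\varphi). \tag{8}$$

This is clear for $n=0$. For $n\ge1$, a pivot on $\{n\}$ exchanges the two halves, so we may assume $|X_{n,0}|\le|X_{n,1}|$. Let $Y$ be a largest separated family in the half $(n,0)$.

If $Y$ is empty, so is $X_{n,0}$. Then (7) and the induction hypothesis give $d\le1$.

Suppose $Y$ is not empty. For $S\in Y$ and $T\in X_{n,1}$, the set $T\setminus\{n\}$ lies between $S$ and $T$, and it is positive by (5). Hence $Y\cup X_{n,1}$ is separated. By (7) and the induction hypothesis,

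$$d\le|Y|+|X_{n,0}|\le|Y|+|X_{n,1}|\le\varphi.$$

This proves (8). Applying it to $M'$ in (6) gives $N(q)\le2\varphi+\max(1,\varphi)$, which proves Theorem 3.2. ∎

**3.6. COROLLARY.** *If $M$ is nondegenerate, then $|d|\le\max(1,\varphi)$.*

*Proof.* For a fixed regular $q$, a small perturbation of $M$ changes neither the signs nor the supports in (3). So (8) applies. Also $d\ge-\varphi$ by 2.5. ∎

**3.7. COROLLARY.** *If all principal minors of order greater than $k$ have the same strict sign, then $N(q)\le3\sum_{j=0}^k\binom nj$ for every $q$.*

*Proof.* Choose $\varepsilon$ to be that sign, and use $\varphi\le\nu$. ∎

**3.8. Note.** For a matrix whose nonempty principal minors are all negative, Corollary 3.7 with $k=0$ gives the bound of three in [7].

## 4. ON MATRICES WITH A MONOTONE SIGN PATTERN

**4.1.** A nondegenerate matrix has a *monotone sign pattern* if every superset of a negative set is negative. By interlacing, this holds with $\varepsilon=1$ for every nondegenerate symmetric matrix with exactly one negative eigenvalue.

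For such a pattern, $\varphi$ is the number of minimal negative sets. Indeed, the intersection of two distinct minimal negative sets is positive. On the other hand, if two sets contain the same minimal negative set, then all sets between them are negative.

**4.2. THEOREM.** *If $M$ is nondegenerate and has a monotone sign pattern, then* (1) *has at most $2\varphi+1$ solutions. For every value of $\varphi$, some symmetric matrix of this kind attains the bound.*

*Proof.*

**4.3.** For a generic matrix with a monotone sign pattern, $X_{n,0}$ is empty by (5). Hence $d\le d_{n,0}$, and induction gives $d\le1$. The matrix $M'$ in 3.3 has the same sign pattern as $M$, so (6) gives the bound.

**4.4.** The identity matrix attains the bound for $\varphi=0$. For $k\ge1$ let $n=2k$ and $\varepsilon=1$, let $O$ be the set of odd indices, and put

$$\theta=2^{-n-1}+\sum_{j\in O}2^{-j},\qquad u_j=(-1)^j(2^j\theta)^{-1/2},\qquad M=I-uu^T.$$

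Then $\delta(S)=1-\theta^{-1}\sum_{j\in S}2^{-j}$, which is never zero. It is negative exactly when $S\ne O$ and the least element of $S\triangle O$ is even. The minimal negative sets are $\{1,3,\dots,2i-1,2i\}$ for $1\le i\le k$, so $\varphi=k$.

Take $q_j=u_jb_j$ with $b_n<\dots<b_1$, and set $t=u^Tz$. Problem (1) says that $z_j=\max(0,u_j(t-b_j))$. Its solutions therefore correspond to the zeros of

$$h(t)=t-\sum_ju_j\max(0,u_j(t-b_j)).$$

Away from the breakpoints, the slope of $h$ is $\delta(O\triangle\{j:b_j<t\})$. The $2k+1$ slopes thus alternate in sign, the first and last being positive.

Choose the gaps between the $b_j$ so that $h$ changes by $\pm2$ across each gap. Adding a common constant to all the $b_j$ adds that constant to each $h(b_j)$, so we may arrange that $h(b_n)=1$. The values at the breakpoints now alternate between $1$ and $-1$, and each of the $2k+1$ linear pieces contains a zero. ∎

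## 5. ON MATRICES WITH FEW NONPOSITIVE PRINCIPAL MINORS

**5.1.** By Lemma 3.4, the degree exceeds the degrees of many halves only if the sets $J(T)$ contain many indices in total. The next lemma shows that a large $J(T)$ forces further negative sets close to $T$.

**5.2. LEMMA.** *Let $M$ be generic, let $T$ be negative, and let $i,k,l$ be distinct elements of $J(T)$. Then $T\triangle\{i,k\}$ or $T\triangle\{i,k,l\}$ is negative.*

*Proof.* Scale the columns of the principal submatrix of $M^{(T)}$ on $\{i,k,l\}$ by positive numbers, so that its diagonal entries become $-1$. Its off-diagonal entries $b_{ik},b_{ki},\dots$ are positive.

If $T\triangle\{i,k\}$ is positive, then $1-b_{ik}b_{ki}<0$ by (4). The determinant of the submatrix is then

$$-1+b_{ik}b_{ki}+b_{il}b_{li}+b_{kl}b_{lk}+b_{ik}b_{kl}b_{li}+b_{il}b_{lk}b_{ki}>0.$$

By (4) again, $T\triangle\{i,k,l\}$ is negative. ∎

**5.3. THEOREM.** *If $M$ is a real matrix of order $n\ge4\nu$, then $N(q)\le2\nu+1$ for every $q$.*

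*Proof.* By (6), it suffices to show that a generic matrix with $d\ge2$ satisfies $n\le4\nu-3$. We use induction on $n$, the case $n=0$ being vacuous. Every half contains a negative set, since otherwise (7) and (8) give $d\le1$.

*Case 1. Some half has degree at least 2.* That half contains at most $\nu-1$ negative sets. By induction $n-1\le4(\nu-1)-3$, which suffices.

*Case 2. Every half has degree at most 1.* By (7), every $X_{i,e}$ is nonempty. So each index lies in $J(T)$ for at least two negative sets $T$.

Join two negative sets if their symmetric difference has at most three elements, and choose a spanning tree in each component of this graph. Call an index *internal* if the two ends of some tree edge differ in it. There are at most $3(\nu-1)$ internal indices. Any index in which two sets of the same component differ is internal.

If $i\in J(T)$ and $|J(T)|\ge3$, then $i$ is internal by Lemma 5.2. Hence each of the other indices lies in $J(T)$ for at least two negative sets with $|J(T)|\le2$. There are at most $\nu$ such indices. Thus $n\le3(\nu-1)+\nu$. ∎

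**5.4. THEOREM.** *Let $M$ be a real matrix of order $n\ge1$ with $\nu\ge1$, and put $L=\log_2((n+1)\nu)$. Then for every $q$,*

$$N(q)\le2\nu+1+17\nu\sqrt{L/n}.$$

*Proof.* The bound increases with $\nu$. By (6) and (8), it therefore suffices to prove, for generic $M$ with $\nu\ge1$, that

$$d\le1+17\nu\sqrt{L/n}. \tag{9}$$

**5.5.** Regard the sets as the vertices of the $n$-cube, two sets being adjacent when they differ in one index. Any family of $m\ge1$ vertices has a member with at most $\log_2m$ neighbors in the family. This follows by induction: split the family by an index on which it is not constant, and pass to the smaller part.

Let $G$ be the subgraph induced by the negative sets and their neighbors. It has at most $(n+1)\nu$ vertices. By repeatedly deleting a vertex of least degree, we can orient $G$ so that every outdegree is at most $L$. Every indegree is at most $n$.

We now use a familiar eigenvalue estimate for such orientations (see Hayes [4]). If $A$ is the adjacency matrix of $G$ and $\tau=\sqrt{n/L}$, then for every vector $y$,

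$$|y^TAy|\le\sum_{u\to v}\left(\tau y_u^2+\tau^{-1}y_v^2\right)\le2\sqrt{nL}\;y^Ty .$$

So $A$ has norm at most $\lambda=2\sqrt{nL}$.

For $r=2,3$, let $W_r(T)$ count the walks of length $r$ in the cube from the negative set $T$ to a negative set. All these walks lie in $G$. Hence

$$\sum_TW_r(T)\le\lambda^r\nu. \tag{10}$$

**5.6.** Suppose $j=|J(T)|\ge3$. If $T\triangle\{i,k\}$ is negative for at least half of the ordered pairs of distinct $i,k\in J(T)$, then $W_2(T)\ge j(j-1)/2$. Otherwise Lemma 5.2 gives $W_3(T)\ge j(j-1)(j-2)/2$. In all cases, including $j\le2$,

$$|J(T)|\le2+(2W_2(T))^{1/2}+(2W_3(T))^{1/3}.$$

By (10) and concavity, the mean of $|J(T)|$ over the negative sets is at most

$$2+(2^{1/2}+2^{1/3})\lambda\le8\sqrt{nL}.$$

So some index $i$ lies in $J(T)$ for at most $8\nu\sqrt{L/n}$ negative sets $T$.

**5.7.** For $n\le289$, (9) follows from (8), since $L\ge1$. For $n\ge290$ we use induction. Take the index $i$ found in 5.6 and a half $(i,e)$ containing at most $\nu/2$ negative sets. Apply the induction hypothesis to this half, or (8) if it contains no negative set. By (7),

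$$d\le1+\frac{17\nu}2\sqrt{\frac L{n-1}}+8\nu\sqrt{\frac Ln}\le1+17\nu\sqrt{\frac Ln}.$$

This proves Theorem 5.4. ∎

**5.8. Example.** For every $k\ge0$ and $n\ge k+2$, there is a nondegenerate matrix of order $n$ with exactly $\nu=2^k$ negative principal minors, for which some $q$ has at least $2\nu+1$ solutions.

Put $r=n-k-1$. Let $b_j=0$ for $j\le r$ and $b_j=2^{n-j}$ for $j>r$. Consider the equations

$$|y_n|+\sum_{j=1}^r(y_1-|y_j|)=\tfrac12,\qquad y_j-|y_{j-1}|=-b_j\quad(2\le j\le n), \tag{11}$$

and write them as $Ay+B|y|=c$. For $s\in\{\pm1\}^n$ put $u_j=s_1\cdots s_j$. Eliminating $y_2,\dots,y_n$ gives

$$\det(A+B\operatorname{diag}s)=u_n+\sum_{j=1}^r(1-u_j). \tag{12}$$

In particular $\det(A+B)=1$. The substitution $y=w-z$, $|y|=w+z$ turns (11) into (1), with $M=(A+B)^{-1}(A-B)$ and $q=(A+B)^{-1}c$. The principal minor of $M$ on $\{j:s_j=-1\}$ is (12).

This minor is an odd integer. It is negative exactly when $u_1=\dots=u_r=1$ and $u_n=-1$, which holds for $2^k$ choices of $s$.

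The last $n-1$ equations in (11) express $y$ in terms of $t=y_1$. On $[0,2^{k+1}]$ the left side of the first equation equals $|y_n|$, which is 1 at the even integers and 0 at the odd integers. This gives $2^{k+1}$ solutions. The left side tends to $-\infty$ as $t\to-\infty$, so there is one more solution with $t<0$.

Thus Theorem 5.3 is sharp for these $\nu$, and the coefficient 2 in Theorem 5.4 cannot be lowered.

**5.9. Example.** Theorems 4.2 and 5.3 both fail without their hypotheses. Let $M$ have order $n\ge3$, with diagonal entries $-1$ and all other entries 2. For $n=3$ this is Murty's matrix [11, 8.17]; for matrices of this type see also [5]. A principal minor of order $s\ge1$ equals $(-3)^{s-1}(2s-3)$.

Take $\varepsilon=-1$. A pivot on $\{1\}$ gives an equivalent example with $\varepsilon=1$. The negative sets are $\emptyset$ and the sets of odd size at least 3, so $\nu=2^{n-1}-n+1$.

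For $q=-(1,\dots,1)^T$, every set $S$ of size $s\ge2$ supports a solution, namely $z_j=1/(2s-3)$ on $S$ and $w_j=3/(2s-3)$ off $S$. No smaller set does. Therefore

$$N(q)=2^n-n-1=2\nu+n-3\ge2\varphi+n-3.$$

So no bound $2\nu+C$ or $2\varphi+C$, with $C$ constant, holds for all matrices. For $n=3$ we have $d=\varphi=2$, which is a case of equality in Corollary 3.6.

**5.10. Note.** We do not know whether $N(q)\le(2+o(1))\nu$ holds as $\nu\to\infty$ with no restriction on $n$. By Theorem 5.4, a sequence of counterexamples would have $\nu$ exponential in $n$. By (6), it would also have perturbations whose degree is proportional to $\nu$. For other uses of the degree in complementarity problems, see [3].
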